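# Aggregate, Then Project: The Efficiency–Robustness Frontier in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators of a Hilbert-valued mean are analyzed in norm but used through projections. We determine how accurate each fixed projection of a single estimator can be. Suppose the covariance has operator norm at most one and trace at most $r$, and let $t=\log(1/\delta)$. At confidence $1-\delta$, the minimax projected error has order

$$
\frac1{\sqrt n}\min\left\{\frac1{\sqrt\delta},\ \sqrt t+\left(\frac{rt}{\log(e+r/t)}\right)^{1/4}\right\}.
$$

In high dimension, therefore, no estimator is sub-Gaussian in each fixed direction. When $r\ge\delta^{-2}$, none improves on the empirical mean and Chebyshev's inequality by more than a constant. More generally, we find the whole frontier between accuracy at the 95% level and accuracy at level $1-\delta$, up to absolute constants. The lower bounds hold for all estimators, including randomized ones. A spectrally thresholded average of block means attains the minimax rate and is also sub-Gaussian in norm. The results extend to adversarial contamination and, up to logarithms, to higher moments.

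## 1 INTRODUCTION

An estimated mean curve is read through averages and contrasts. A kernel mean embedding is used to integrate functions. In both cases one vector $\hat\mu$ is computed first, and numbers $\langle\hat\mu,u\rangle$ are reported later. For Gaussian data this order costs nothing, because every projection of the empirical mean is an optimal scalar estimate.

You and Cho (2026) pursue the same workflow under heavy tails. Their estimator, HOMER, is a radial Huber center of block means. Its threshold moves it between geometric median-of-means (MOM) and the empirical mean. They prove a high-confidence norm bound and Gaussian limits for fixed projections. They leave open directional guarantees, growing-dimensional projections, and dispersed contamination.

We ask what any estimator can achieve in this workflow. The answer is a tradeoff. Typical accuracy requires keeping rare large observations, because together they may carry the mean. High-confidence accuracy requires discarding them, because a few may align with the reported direction. The estimator does not know that direction, so it cannot do both.

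**Contributions.** We give three groups of results.

1. **Frontier.** Theorem 1 gives the best high-confidence projected error for every prescribed 95% error. The bounds match up to absolute constants, including the logarithm. Corollary 2 gives the minimax rate and its consequences.
2. **Contamination and moments.** Theorem 3 gives the frontier when $b$ arbitrary observations are replaced. Theorem 4 shows that the obstruction persists under every finite moment assumption.
3. **Attainment.** Theorem 5 analyzes a spectral threshold path on block means. It covers scalar projections, projections of growing dimension, and the full norm.

The appendix contains all proofs and a scale-free stopping rule.

## 2 RELATED WORK

**Robust mean estimation.** Scalar sub-Gaussian estimation is well understood (Catoni, 2012; Devroye et al., 2016). Hammouda et al. (2026) study the limits of the corresponding confidence intervals. In norm, Minsker (2015) and Minsker and Strawn (2024) analyze geometric MOM, and Lugosi and Mendelson (2019) obtain the optimal rate. Catoni and Giulini (2018) and Das et al. (2024) analyze radial clipping. Aden-Ali et al. (2026) treat $\ell_p$ norms.

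**Directional accuracy.** The closest formulation is that of Lugosi and Mendelson (2024). They control all directions on one event, under moment equivalence. That requirement forces a trace-type term even for Gaussian data. We require only one event per direction, which costs Gaussian data nothing. Chen and Cherapanamjeri (2023) prove a barrier for affine-equivariant estimators. Kunsch (2024) contrasts the confidence behavior of linear and nonlinear randomized quadrature. To our knowledge, the minimax problem below has not been solved before.

**Borrowed techniques.** Our algorithm is a version of the spectral filter of Diakonikolas et al. (2017). Its use with block means, and the rounding argument in Lemma 9, follow Depersin and Lecué (2022), Diakonikolas et al. (2020), and Hopkins et al. (2020). The threshold range and the projected analysis are new. Our lower bounds adapt the tracing idea from differential privacy: an accurate estimate must correlate with its sample (Bun et al., 2014; Dwork et al., 2015). Narayanan (2023) uses a rare Gaussian component in that setting, as we do in Proposition 8.

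## 3 PROJECTED ERROR IN HILBERT SPACE

Let $r\ge1$ be an integer. Let $\mathcal H$ be a real separable Hilbert space of dimension at least $r$. The class $\mathcal P_r$ contains the laws on $\mathcal H$ whose covariance satisfies

$$
\|\Sigma\|_{\rm op}\le1,\qquad \operatorname{tr}\Sigma\le r .
$$

Other scales follow by homogeneity. We observe iid $X_1,\ldots,X_n$ with mean $\mu$. An estimator may be randomized and may know all parameters of the class.

Define $Q_\delta(\hat\mu)$ as the smallest $Q$ such that

$$
\mathbb P\{n\langle\hat\mu-\mu,u\rangle^2>Q\}\le\delta
\quad\text{for all }P\in\mathcal P_r\text{ and all }\|u\|=1. \tag{1}
$$

The direction is fixed before sampling, but it is not given to the estimator. We measure efficiency by $Q_{0.05}$ and robustness by $Q_\delta$ for small $\delta$. Their frontier is

$$
F_\delta(s)=\inf\{Q_\delta(\hat\mu):Q_{0.05}(\hat\mu)\le s\}.
$$

Throughout, $0<\delta\le0.05$, and

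$$
t=\log(1/\delta),\qquad J=\frac{t}{\log(e+r/t)}\le t .
$$

The symbols $c,C,\lesssim,\asymp$ involve absolute constants. In statements about $p$th moments, they may depend on $p$.

### 3.1 Benchmarks

The empirical mean has $Q_\delta\le1/\delta$. A sub-Gaussian norm estimator has $Q_\delta\lesssim r+t$. Radial clipping around a good center gives order $t\sqrt r$ by Bernstein's inequality. The norm bound for HOMER gives order $rt$.

If $u$ is known, the median of the projected block means achieves order $t$. This rule is not linear in $u$, so it does not define a vector estimate. Testing between two Gaussian means gives $Q_\delta\ge\{\Phi^{-1}(1-\delta)\}^2$. Hence every estimator satisfies

$$
Q_\delta\ge t/2. \tag{2}
$$

## 4 THE EFFICIENCY–ROBUSTNESS FRONTIER

**Theorem 1 (Frontier).** *There is an absolute constant $C_0$ with the following property. If $C_0\le s\le\infty$ and $n\ge C_0(t+\sqrt{rt})$, then*

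$$
F_\delta(s)\asymp\min\left\{\frac1\delta,\quad t+r,\quad t+\sqrt{rJ}+\frac{rJ}{s}\right\}.
$$

Consider $\log r\le t\le r$ and $J\le s\le\sqrt{rJ}$. In this range the frontier is the hyperbola

$$
Q_{0.05}\cdot Q_\delta\asymp rJ .
$$

Any gain in efficiency costs the same factor in robustness. The tradeoff does not weaken as $n$ grows.

**Corollary 2 (Consequences).** *Assume $n\ge C_0(t+\sqrt{rt})$.*

1. *The minimax error is $\inf_{\hat\mu}Q_\delta\asymp\min\{1/\delta,\ t+\sqrt{rJ}\}$. As $\delta\to0$, the scalar rate $Q_\delta=O(t)$ is attainable if and only if $r=O(t)$.*
2. *If $r\ge\delta^{-2}$, every estimator has $Q_\delta\gtrsim1/\delta$. The empirical mean is then minimax up to a constant.*
3. *If $\delta\le1/r$, every estimator with $Q_{0.05}\le C_0$ has $Q_\delta\gtrsim r+t$.*

Part 3 concerns estimators whose projected 95% intervals have the usual parametric width. At high confidence, one fixed projection of such an estimator is as inaccurate as an optimal estimate of the whole vector.

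Part 1 also improves on all the upper bounds in Section 3.1. At $t=\sqrt r$, the best of them has order $r$. The true order is $r^{3/4}/\sqrt{\log r}$.

**Proof sketch.** Spread a rare component over $r$ orthogonal atoms, with about $N$ occurrences in the sample. The atoms have length $\sqrt{nr/N}$ and carry a mean of length $\sqrt{N/n}$. If $Q_{0.05}\ll N$, the estimator must retain them on average. A prescribed set of about $J\le N$ atoms appears with probability above $\delta$. Along their sum, the normalized squared error is then $rJ/N$.

An estimator may distribute its weight very unevenly over the observed atoms. We exclude this escape by testing it against random directions of many sparsities at once. Appendix A.1 gives the lower bound. Appendices A.3 and A.4 give the upper bound.

## 5 CONTAMINATION AND HIGHER MOMENTS

Define $Q_{\delta,b}$ by (1), now allowing an adversary to replace $b$ observations. The adversary knows the sample and the direction. Let $F_{\delta,b}(s)$ be the infimum of $Q_{\delta,b}$ among estimators with clean-data error $Q_{0.05}\le s$.

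**Theorem 3 (Contaminated frontier).** *Suppose $\delta\le1/r$, $C_0\le s\le\infty$, and $n\ge C_0\{t+b+\sqrt{r(t+b)}\}$. Put $J_b=J+b$. Then*

$$
F_{\delta,b}(s)\asymp t+b+\min\left\{r,\ \sqrt{rJ_b}+\frac{rJ_b}{s}\right\}.
$$

For a known direction, $b$ outliers add order $b$ to the normalized squared error. For a single vector estimate, they add order $b+\sqrt{rb}$.

For $p\ge2$, let $\mathcal P_{r,p}$ contain the laws with

$$
\sup_{\|u\|=1}\mathbb E|\langle X-\mu,u\rangle|^p\le1,\qquad \mathbb E\|X-\mu\|^p\le r^{p/2}.
$$

Thus $\mathcal P_{r,2}=\mathcal P_r$.

**Theorem 4 (Higher moments).** *Fix $p>2$ and define $Q_\delta$ over $\mathcal P_{r,p}$. Suppose $r\ge2$, $t\ge C\log r$, and $n\ge C(t+\sqrt{rt\log n})$. Then*

$$
t+n\left(\frac{rt}{n^2\log r}\right)^{1-1/p}
\lesssim\inf_{\hat\mu}Q_\delta\lesssim
t+n\left(\frac{rt\log n}{n^2}\right)^{1-1/p}.
$$

You and Cho (2026) assume a third moment for mean inference. For $p=3$, sub-Gaussian projections are attainable exactly when $r\lesssim\sqrt{nt}$, up to logarithms.

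## 6 ALGORITHM

Let $n=km$, and let $Z_1,\ldots,Z_k$ be the means of $k$ blocks of size $m$. The choice $m=1$ is allowed. Like HOMER, the estimator is a weighted average of block means. Its threshold limits their joint scatter rather than each residual.

**Algorithm 1 (Spectral threshold $\lambda$).**

1. Initialize $w_1=\cdots=w_k=1$.
2. Set $\theta=\sum_jw_jZ_j/\sum_jw_j$.
3. Compute the top eigenvalue $V$ and a corresponding unit eigenvector $v$ of $m\sum_jw_j(Z_j-\theta)\otimes(Z_j-\theta)$.
4. If $V\le\lambda k$ or $\sum_jw_j\le k/2$, return $\hat\mu_\lambda=\theta$.
5. Put $z_j=m\langle Z_j-\theta,v\rangle^2$ and $z_*=\max\{V,\max_{j:w_j>0}z_j\}$. Replace $w_j$ by $w_j(1-z_j/z_*)$, and go to step 2.

Each update removes total weight at most one. It either removes exactly one or sets some weight to zero. There are therefore at most $2k$ updates. The weights depend only on the block Gram matrix.

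**Theorem 5 (Threshold path).** *Let $P\in\mathcal P_r$, $\lambda\ge1600$, and $x\ge1$. Suppose at most $b$ block means are replaced, and $k\ge C(r/\lambda+x+b)$. Fix a unit vector $u$ and a linear map $L$ into a Hilbert space with $\|L\|_{\rm op}\le1$. Each of the following holds with probability at least $1-3e^{-x}$:*

$$
n\langle\hat\mu_\lambda-\mu,u\rangle^2\lesssim \frac r\lambda+x+\lambda\left(b+\frac{x}{\log\lambda}\right), \tag{3}
$$

$$
n\langle\hat\mu_\lambda-\mu,u\rangle^2\lesssim \frac r\lambda+e^x\qquad\text{if }b=0, \tag{4}
$$

$$
n\|L(\hat\mu_\lambda-\mu)\|^2\lesssim \operatorname{tr}(L\Sigma L^*)+\frac r\lambda+\lambda(x+b). \tag{5}
$$

On clean data, take $\lambda\asymp\max\{1,\sqrt{r/J}\}$. Then (3) gives $t+\sqrt{rJ}$. With $L=I$, (5) gives the optimal norm rate $r+t$ for the same estimator. Larger thresholds trace the hyperbola in Theorem 1.

For a fixed law and fixed $m$, the law of large numbers shows that the algorithm stops immediately with probability tending to one. It then equals the empirical mean. Pointwise asymptotic efficiency is therefore compatible with Theorem 1, but it cannot hold uniformly below the frontier.

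## 7 APPLICATIONS IN HILBERT SPACES

**Kernel means and covariance operators.** For a kernel embedding, (3) bounds the integration error of each fixed function in the unit ball. One set of nonnegative weights serves all integrands. For covariance summaries with known center, take $u=v\otimes v$. Then (3) bounds the error in each fixed directional variance, and the estimate remains positive semidefinite.

**Distributed gradients.** At a fixed parameter $\theta$, the first-order effect of gradient error on the distance to a minimizer $\theta^*$ is its projection on $\theta-\theta^*$. This direction is fixed but unknown. Scalar MOM cannot be applied to it, whereas (3) can.

## 8 DISCUSSION

A single robust estimator cannot reproduce the Gaussian behavior of each projection in high dimension. This limitation applies to HOMER and to every possible replacement. When directions will be known at reporting time, one can avoid it by keeping the block means and aggregating after projection.

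The lower bounds are worst-case statements over moment classes. They use asymmetric laws and need not hold for structured subclasses, such as bounded kernels. The constants are not optimized, and we report no experiments. Theorem 3 does not cover $\delta>1/r$, and Theorem 4 has a logarithmic gap. Appendix B removes the need to know the scale. Adaptation to both the scale and the effective rank remains open.

## A PROOFS

### A.1 The clean lower bound

Fix an integer $j\ge1$, a power of two $G\ge1$, and an integer $D\ge\max\{G,8\}$. Put $N=jG$ and $d=ND$.

Define a random direction $U\in\mathbb R^d$ as follows. Draw $I\ge0$ with $\mathbb P(I=i)=\frac13(\frac23)^i$. Given $I=i$, the entries of $U$ are iid and symmetric on $\{-1,0,1\}$. Each is nonzero with probability $\pi_i=\min\{1,3^ij/d\}$.

**Lemma 6 (Sparse directions control large coordinates).** *Let $y\in\mathbb R^d$ and $R\ge0$. Suppose*

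$$
\mathbb P\{\langle y,U\rangle>R\|U\|\}<\tfrac1{12}(4D)^{-j}.
$$

*Then the $2N$ largest values $|y_l|$ have sum at most $26RG\sqrt j$.*

*Proof.* The law of $U$ is invariant under permutations and sign changes. We may therefore assume $y_1\ge\cdots\ge y_d\ge0$.

Fix $0\le i\le\log_2G$, and put $g=G2^{-i}$ and $A_g=\sum_{l=1}^jy_{lg}$. Divide the first $jg$ coordinates into $j$ consecutive groups of size $g$. Since $(3/2)^i\le G\le D$,

$$
\min\{1,\pi_ig\}=(3/2)^i/D .
$$

Condition on $I=i$. Scan each group until its first nonzero entry of $U$. That entry exists and equals $+1$ with probability

$$
\tfrac12\{1-(1-\pi_i)^g\}\ge\frac{(3/2)^i}{4D}.
$$

If this happens in all $j$ groups, the scanned entries contribute at least $A_g$ to $\langle y,U\rangle$.

The unscanned entries retain their original law. By Markov's inequality, at most $2\cdot3^ij$ of them are nonzero with probability at least $1/2$. Given their support, their contribution is nonnegative with probability at least $1/2$. Thus the event

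$$
\langle y,U\rangle\ge A_g,\qquad\|U\|^2\le3^{i+1}j
$$

has unconditional probability at least

$$
\frac1{12}\Big(\frac23\Big)^i\Big\{\frac{(3/2)^i}{4D}\Big\}^j\ge\frac1{12}(4D)^{-j}.
$$

The hypothesis forces $A_g\le R\sqrt{3^{i+1}j}$.

The first $j$ coordinates sum to $A_1$. Those with indices in $(jg,2jg]$ sum to at most $jg\,y_{jg}\le gA_g$. Summing over $g=1,2,4,\ldots,G$ gives

$$
\sum_{l\le2N}y_l\le2\sum_ggA_g\le2RG\sqrt{3j}\sum_{i\ge0}(\sqrt3/2)^i\le26RG\sqrt j.\qquad\square
$$

**Proposition 7 (Basic tradeoff).** *Suppose $d\le r$, $N\le n$, and $120\,\delta(4D)^j<1$. If $Q_{0.05}\le N/20$, then $Q_\delta\ge jD/10^5$.*

*Proof.* Take orthonormal $e_1,\ldots,e_d$ and put $q=1/(5nD)$. For $\sigma\in\{-1,1\}^d$, let $P_\sigma$ give mass $q$ to each point $\sigma_le_l/\sqrt q$. The remaining mass is at zero. The second-moment operator is the projection onto the span of the $e_l$. Hence $P_\sigma\in\mathcal P_r$. Its mean is $\mu=\sqrt q\,\sigma$, and $n\|\mu\|^2=N/5$.

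Draw $\sigma$ uniformly and sample from $P_\sigma$. Apply the bound on $Q_{0.05}$ in direction $\sigma/\sqrt d$. It gives

$$
\mathbb P\{\langle\hat\mu,\sigma\rangle<d\sqrt q/2\}\le0.05 .
$$

Let $S$ be the set of observed coordinates. Given the sample and the estimator's randomness, the signs outside $S$ are uniform. Their contribution to $\langle\hat\mu,\sigma\rangle$ is symmetric. Therefore,

$$
\mathbb P\Big\{\sum_{l\in S}\sigma_l\hat\mu_l<d\sqrt q/2\Big\}\le0.1 .
$$

Also, $\mathbb E|S|\le N/5$, so $\mathbb P(|S|>2N)\le0.1$. Put $y_l=\sqrt n\langle\hat\mu-\mu,e_l\rangle$. With probability at least $0.8$, we have $|S|\le2N$ and

$$
\sum_{l\in S}|y_l|\ge\sqrt{nq}\,(d/2-2N)\ge N\sqrt{D/80}. \tag{6}
$$

Let $R=\sqrt{Q_\delta}$, and draw $U$ independently of everything else. Conditioning on $(\sigma,U)$ and using (1) gives $\mathbb P\{\langle y,U\rangle>R\|U\|\}\le\delta$. By Markov's inequality, the conditional probability given $y$ is at most $10\delta$ with probability at least $0.9$.

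Some outcome therefore satisfies both (6) and the hypothesis of Lemma 6. Hence $N\sqrt{D/80}\le26RG\sqrt j$. This gives $R^2\ge jD/54080$. $\square$

*Proof of the lower bound in Theorem 1.* Take an estimator with $Q_{0.05}\le s$ and $T=Q_\delta<\infty$. Put $s'=\min\{s,T\}$. Then $Q_{0.05}\le s'$, because $\delta\le0.05$. We claim that

$$
T>\eta\min\{1/\delta,\ r,\ rJ/s'\},\qquad\eta=10^{-10}. \tag{7}
$$

Suppose not. Choose

$$
j=\max\{1,\lfloor J/4\rfloor\},\qquad D=\lceil10^6T/j\rceil,
$$

and let $G\ge1$ be the least power of two with $jG\ge20s'$. By (2), $J/8\le j\le t\le2T$. Therefore,

$$
N\le\max\{j,40s'\},\qquad \max\{G,8\}\le D\le2\cdot10^6\,T/j .
$$

We check the three conditions of Proposition 7.

- The dimension satisfies $d\le2\cdot10^6\,T\max\{1,320s'/J\}\le r$.
- Since $s'^2\le Ts'\le\eta rt$, we have $N\le n$.
- We have $480D\le\min\{1/\delta,r\}/(10j)$. This gives $120\delta(4D)^j<1$ when $j=1$. When $j\ge2$, we have $j\le J/4$. Using $\log z\le\sqrt z$,

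$$
\log\{120(4D)^j\}\le j\log(r/j)\le j\log(e+r/t)+\sqrt{jt}\le3t/4<t .
$$

Proposition 7 now gives $T\ge jD/10^5\ge10T$, a contradiction. Thus (7) holds.

If $T>\eta rJ/s'$, then both $T>\eta rJ/s$ and $T>\sqrt{\eta rJ}$. Combining (7) with (2) proves the lower bound. $\square$

### A.2 Planted observations

The next construction handles contamination and higher moments together.

**Proposition 8.** *Fix $p\ge2$ and work over $\mathcal P_{r,p}$. Let $j,N$ be positive integers with $\max\{2j,C\}\le N\le\min\{n,cr\}$. Put $\kappa=(n/N)^{2/p}/n$. Assume either*

*(a) $j\le b$ and $\delta\le1/r$, or*

*(b) $t\ge Cj\log r$.*

*Then every estimator has $Q_{0.05}\ge c\kappa N^2$ or $Q_{\delta,b}\ge c\kappa jr$.*

*Proof.* Work in an $r$-dimensional subspace. Put $\epsilon=N/n$ and $A=c_p\epsilon^{-1/p}$, with $c_p$ small. Under $P_v$, an observation equals $AW$ with probability $\epsilon$, where $W\sim\mathcal N(v,I)$. Otherwise it is zero. The mean is $\mu=\epsilon Av$, and $P_v\in\mathcal P_{r,p}$ whenever $\|v\|\le2$.

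Since $A^2/n=c_p^2\kappa$, we may assume $Q_{0.05}\le n(\epsilon A/4)^2$. Otherwise the first alternative holds.

*The estimate correlates with its sample.* Draw $v\sim\mathcal N(0,I/r)$. Since $r$ is large, $0.9\le\|v\|\le1.1$ with probability at least $0.99$. Applying (1) in direction $v$ gives

$$
\mathbb P\{\langle\hat\mu,v\rangle<\epsilon A/2\}\le0.06 .
$$

Let $AW_1,\ldots,AW_M$ be the nonzero observations. The posterior of $v$ is Gaussian with mean $\sum_lW_l/(r+M)$. By its symmetry,

$$
\mathbb P\Big\{\sum_l\langle\hat\mu,W_l\rangle<r\epsilon A/2\Big\}\le0.12 .
$$

Moreover, $\mathbb E|\sum_l\langle v,W_l\rangle|\le2N\le2cr$, and $M$ is binomial with mean $N\ge C$. Markov's and Chebyshev's inequalities show that, with probability at least $1/2$,

$$
N/2\le M\le2N,\qquad\sum_l\langle\hat\mu-\mu,W_l\rangle\ge r\epsilon A/4 .
$$

Select $j$ of the $W_l$ uniformly and call them $\omega_1,\ldots,\omega_j$. They carry at least a fraction $j/M$ of the last sum with probability at least $1/M$. Indeed, in a uniformly random cyclic order, one of the $M$ arcs of length $j$ attains the average. Thus, with probability at least $1/(4N)$,

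$$
N/2\le M\le2N,\qquad\Big\langle\hat\mu-\mu,\sum_{l\le j}\omega_l\Big\rangle\ge\frac{jrA}{8n}. \tag{8}
$$

*Fixing the direction.* The same joint law can be generated in another order. Draw $v$, then iid $\omega_1,\ldots,\omega_j\sim\mathcal N(v,I)$, then a conditionally independent sample from $P_v$. If $M\ge j$, overwrite $j$ uniformly chosen nonzero observations by the points $A\omega_l$.

Standard Gaussian bounds show that, outside an event of probability $2e^{-r/2}\le1/(8N)$,

$$
\|v\|\le2,\qquad\Big\|\sum_l\omega_l\otimes\omega_l\Big\|_{\rm op}\le25r. \tag{9}
$$

Fix $(v,\omega)$ satisfying (9) for which (8) has conditional probability at least $1/(8N)$. Let $u$ be the unit vector along $\sum_l\omega_l$. This sum has norm at most $5\sqrt{jr}$. On (8),

$$
\langle\hat\mu-\mu,u\rangle\ge\frac{A\sqrt{jr}}{40n}. \tag{10}
$$

In case (a), the overwriting is an admissible contamination, and $1/(8N)>\delta$. This proves the claim.

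*Heavy tails simulate the overwriting.* In case (b), put $\gamma=r^{-p/2}$. Replace $\mathcal N(v,I)$ in the definition of $P_v$ by

$$
(1-j\gamma)\,\mathcal N(v,I)+\gamma\sum_{l\le j}\delta_{\omega_l}.
$$

By (9), $\|\omega_l\|\le5\sqrt r$, and $\gamma\sum_l|\langle\omega_l,u'\rangle|^p\le5^p$ for every unit $u'$. The new law therefore belongs to $\mathcal P_{r,p}$ when $c_p$ is small. Its mean differs from $\mu$ by at most

$$
\epsilon A\gamma(2j+5\sqrt{jr})\le\frac{7N}{r}\cdot\frac{A\sqrt{jr}}n .
$$

This is at most half the right side of (10).

Given $M\in[N/2,2N]$, each new atom occurs exactly once with probability at least $\gamma^j(1-j\gamma)^{2N}\ge(\gamma/e)^j$. Given $M$ and this event, the sample has the overwritten law. The error is therefore at least $A\sqrt{jr}/(80n)$ with probability at least $(\gamma/e)^j/(8N)$. Under (b), this probability exceeds $\delta$. $\square$

*Proof of the lower bound in Theorem 3.* Put $T=Q_{\delta,b}$ and $s'=\min\{s,T\}$. Since $T\ge Q_\delta$ and $1/\delta\ge r$, equations (2) and (7) give $T\gtrsim t+\min\{r,rJ/s'\}$.

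Let $b\ge1$. Compare the point mass at zero with the law giving mass $b/(2n)$ to $\sqrt{2n/b}\,e_1$ and the rest to zero. Their means differ by $\sqrt{b/(2n)}$. With probability at least $1/2$, the adversary can erase every nonzero observation. Hence $T\gtrsim b$.

We next show that $T\gtrsim\min\{r,rb/s'\}$. This is immediate if $s'\ge\sqrt{rb}$. Otherwise take $j=b$ and $N=\lceil C'(s'+b)\rceil\le n$, with $C'$ large. If $N>cr$, then $T\gtrsim s'+b\gtrsim r$. If $N\le cr$, apply Proposition 8(a) with $p=2$, so that $\kappa=1/N$. Its first alternative is excluded by $Q_{0.05}\le s'$. The second gives $T\gtrsim rb/(s'+b)$.

Together these bounds give $T\gtrsim t+b+\min\{r,rJ_b/s'\}$. Substituting $s'=\min\{s,T\}$ finishes the proof. $\square$

*Proof of the lower bound in Theorem 4.* Rescaled Gaussian laws give $Q_\delta\gtrsim t$. Take $j=\lfloor t/(C\log r)\rfloor\ge1$ and $N=\lceil\sqrt{jr}\rceil$.

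If $j/r$ is below a small constant, Proposition 8(b) applies with $b=0$. Since $Q_\delta\ge Q_{0.05}$, either alternative gives $Q_\delta\gtrsim n(N/n)^{2-2/p}$. Otherwise $N\lesssim t$, and $n(N/n)^{2-2/p}\lesssim t$. Finally, $N^2\asymp rt/\log r$. $\square$

### A.3 Analysis of the threshold path

From now on, $j$ indexes blocks. Let $Y_j=\sqrt m(Z_j-\mu)$ denote the standardized block means before contamination. Let $\tilde Y_j$ denote their observed versions. For $\alpha>0$, put

$$
K_\alpha=\sup_{\|v\|\le1}\sum_{j=1}^k\min\{\langle Y_j,v\rangle^2,\alpha^2\}.
$$

**Lemma 9 (Reference weights).** *There is $w^*\in[0,1]^k$ with*

$$
\sum_j(1-w_j^*)\le4K_\alpha/\alpha^2,\qquad\Big\|\sum_jw_j^*Y_j\otimes Y_j\Big\|_{\rm op}\le4K_\alpha .
$$

*With probability at least $1-e^{-x}$,*

$$
K_\alpha\le2\mathbb EK_\alpha+\alpha^2x\le2k+8\alpha\sqrt{kr}+\alpha^2x. \tag{11}
$$

*Proof.* Let $M\succeq0$ have trace one on the span of the $Y_j$, and let $g\sim\mathcal N(0,M)$. A standard normal $\zeta$ satisfies $\mathbb E\min\{\zeta^2,1\}\ge1/2$. Therefore,

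$$
\sum_j\min\{\langle Y_j,MY_j\rangle,\alpha^2\}
\le2\mathbb E_g\sum_j\min\{\langle Y_j,g\rangle^2,\alpha^2\}
\le2K_\alpha\mathbb E\max\{1,\|g\|^2\}\le4K_\alpha .
$$

Delete the indices with $\langle Y_j,MY_j\rangle>\alpha^2$. There are at most $4K_\alpha/\alpha^2$ of them, and the remaining terms sum to at most $4K_\alpha$. The minimax theorem, applied to $\sum_jw_j\langle Y_j,MY_j\rangle$, gives one vector $w^*$ that works for every $M$.

The function $z\mapsto\min\{z^2,\alpha^2\}$ is $2\alpha$-Lipschitz. Symmetrization and contraction give $\mathbb EK_\alpha\le k+4\alpha\sqrt{kr}$. A supremum $Z$ of sums of independent $[0,1]$-valued terms satisfies $\log\mathbb Ee^Z\le(e-1)\mathbb EZ$ (Boucheron et al., 2013, Theorem 6.12). Apply this to $Z=K_\alpha/\alpha^2$ to obtain (11). $\square$

**Lemma 10 (Output weights).** *Suppose some $w^*\in[0,1]^k$ satisfies*

$$
\sum_j(1-w_j^*)\le s_*\le k/6,\qquad\Big\|\sum_jw_j^*\tilde Y_j\otimes\tilde Y_j\Big\|_{\rm op}\le\lambda k/100 .
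$$

*Then the final weights of Algorithm 1 satisfy*

$$
\sum_j(1-w_j)\le2s_*,\qquad\Big\|\sum_jw_j\tilde Y_j\otimes\tilde Y_j\Big\|_{\rm op}\le2\lambda k. \tag{12}
$$

*Proof.* We maintain the invariant

$$
\sum_jw_j^*(1-w_j)\le\sum_j(1-w_j^*)(1-w_j).
$$

It holds initially and implies the first bound in (12). It also gives $g:=\sum_jw_jw_j^*\ge2k/3$ and $g':=\sum_jw_j(1-w_j^*)\le g/4$.

For a unit vector $u$, write $\xi_j=\langle\tilde Y_j,u\rangle$. Let $\bar\xi$ be their weighted mean, and put $V_u=\sum_jw_j(\xi_j-\bar\xi)^2$. We have

$$
g\bar\xi=\sum_jw_jw_j^*\xi_j+\sum_jw_j(1-w_j^*)(\xi_j-\bar\xi).
$$

The Cauchy–Schwarz inequality yields

$$
\sqrt g\,|\bar\xi|\le0.1\sqrt{\lambda k}+0.5\sqrt{V_u}. \tag{13}
$$

At an update, take $u=v$, so that $V_u=V>\lambda k$. Then

$$
\Big(\sum_jw_jw_j^*z_j\Big)^{1/2}\le0.1\sqrt{\lambda k}+\sqrt g\,|\bar\xi|\le0.7\sqrt V .
$$

Thus $\sum_jw_jw_j^*z_j\le V/2\le\sum_jw_j(1-w_j^*)z_j$, and the invariant is preserved.

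The total weight never falls below $2k/3$. The algorithm therefore stops with $V_u\le\lambda k$ for every $u$. By (13), $\sum_jw_j\xi_j^2=V_u+(g+g')\bar\xi^2\le2\lambda k$. $\square$

*Proof of Theorem 5.* Put

$$
\lambda_0=\lambda/100,\qquad s_0=2^{14}r/\lambda_0+16x,\qquad\alpha^2=\lambda_0k/s_0 .
$$

Since $\lambda_0\ge16$, (11) gives $4K_\alpha\le\lambda_0k$ with probability at least $1-e^{-x}$. Set the reference weights of replaced blocks to zero. Lemma 10 then applies with $s_*=s_0+b$.

For $a,h>0$, define the asymmetric Huber score

$$
\psi(z)=\max\{-a,\min(z,h)\}.
$$

For every $w\in[0,1]$ and $z\in\mathbb R$,

$$
wz\le\psi(z)+(1-w)a+wz^2/h .
$$

This follows by considering $z<-a$, $-a\le z\le0$, $0<z\le h$, and $z>h$. Sum over the blocks and use (12). Each replacement changes $\psi$ by at most $a+h$. For all $\|u\|\le1$, we obtain

$$
\sum_jw_j\langle\tilde Y_j,u\rangle\le\sum_j\psi(\langle Y_j,u\rangle)+3s_*a+bh+\frac{2\lambda k}h. \tag{14}
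$$

The right side no longer contains the data-dependent weights. The left side equals $\sqrt n\langle\hat\mu_\lambda-\mu,u\rangle$ times $\sum_jw_j/\sqrt k$. This factor is at least $\sqrt k/2$.

Write $\xi=\langle Y_1,u\rangle$. Then

$$
\mathbb E\psi(\xi)\le\mathbb E(-\xi-a)_+\le\frac1{4a},\qquad\mathbb E\psi(\xi)^2\le1 .
$$

Take $a=\sqrt{k/s_*}$. The bias of the sum and the term $3s_*a$ are then at most $C\sqrt{ks_*}$.

*Proof of (3).* Put $\ell=\log\lambda$. Since $\psi\le h$, Bennett's bound on the exponential gives

$$
\log\mathbb Ee^{(\ell/h)\psi(\xi)}\le\frac{\ell}{4ah}+\frac{\lambda}{h^2}.
$$

Hence, with probability at least $1-e^{-x}$,

$$
\sum_j\psi(\langle Y_j,u\rangle)\le\frac k{4a}+\frac{\lambda k}{h\ell}+\frac{hx}\ell .
$$

Choose $h^2=\lambda k/(b+x/\ell)$. The right side of (14) is at most $C\sqrt{ks_*}+4\sqrt{\lambda k(b+x/\ell)}$. Repeat for $-u$.

*Proof of (4).* Take $h=\infty$ and omit the last two terms of (14). By Chebyshev's inequality, the centered sum is at most $\sqrt{ke^x}$ with probability at least $1-e^{-x}$. Repeat for $-u$.

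*Proof of (5).* Take the supremum in (14) over $u=L^*v$ with $\|v\|\le1$. By symmetrization and contraction, the centered process has expected supremum at most $2\sqrt{k\operatorname{tr}(L\Sigma L^*)}$. Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5) bounds the supremum by twice its expectation plus $C\{\sqrt{kx}+(a+h)x\}$, with probability at least $1-e^{-x}$. Choose $h^2=\lambda k/(x+b)$. $\square$

### A.4 Upper bounds on the frontier

*Proof of the upper bounds in Theorems 1 and 3.* We give one estimator for each branch. Theorem 1 corresponds to $b=0$. Put $x=t+2$.

*The branch $1/\delta$.* The empirical mean has $Q_{0.05}\le20$ and $Q_\delta\le1/\delta$.

*The branch $t+b+r$.* We use the majority argument of Lugosi and Mendelson (2019). Take $k=\lceil8(x+b)\rceil$ blocks of size $m=\lfloor n/k\rfloor$, and let $\alpha^2=C(1+r/k)$. On the event (11), for every unit $u$, at most $k/4$ observed blocks have $|\langle\tilde Y_j,u\rangle|>\alpha$.

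Call $\theta$ central if, for every unit $u$, a strict majority of observed blocks satisfy $\sqrt m|\langle Z_j-\theta,u\rangle|\le2\alpha$. On this event, every point within $\alpha/\sqrt m$ of $\mu$ is central. Every central point lies within distance

$$
\rho=3\alpha/\sqrt m\lesssim\sqrt{(t+b+r)/n}
$$

of $\mu$. Let $\tilde\mu$ be the first central point in a fixed countable dense set, or zero if none exists.

Return the empirical mean $\bar X$ if $\|\bar X-\tilde\mu\|\le\rho+10\sqrt{r/n}$. Otherwise return $\tilde\mu$. This estimator has $Q_{\delta,b}\lesssim t+b+r$. On clean data it equals $\bar X$ with probability at least $0.98$. Hence $Q_{0.05}\le100$.

*The remaining branch.* If $t+b\ge r$, the preceding bound suffices. Otherwise use Algorithm 1 with $m=1$ and

$$
\lambda=C_1\max\{r/s,\sqrt{r/J_b}\},
$$

where $C_1\ge1600$ is large. Then $r/\lambda\le\min\{s,\sqrt{rJ_b}\}/C_1$, so the sample-size condition of Theorem 5 holds. Equation (4), at a constant confidence level, gives $Q_{0.05}\le C(1+s/C_1)\le s$.

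If $J_b\le t$, then $\log\lambda\ge\frac12\log(e+r/t)$. If $J_b>t$, then $t/\log\lambda\le J_b$. In both cases $x/\log\lambda\lesssim J_b$. Equation (3) gives

$$
Q_{\delta,b}\lesssim t+b+\sqrt{rJ_b}+rJ_b/s.\qquad\square
$$

*Proof of Corollary 2.* Part 1 is Theorem 1 with $s=\infty$. Note that $rJ\lesssim t^2$ is equivalent to $r\lesssim t$, and $1/(\delta t)\to\infty$. For part 2, $rJ$ increases with $r$ and is at least $\delta^{-2}/2$ at $r=\delta^{-2}$. For part 3, $\delta\le1/r$ gives $J\gtrsim1$ and $1/\delta\gtrsim r+t$. $\square$

*Proof of the upper bound in Theorem 4.* Take $m=1$ and $x=t+2$. Put $N=\sqrt{rt\log n}$ and $B=\sqrt r\,(n/N)^{1/p}$. The expected number of indices with $\|Y_j\|>B$ is at most $N$.

We use Rudelson's inequality in its dimension-free form (Rudelson, 1999; Oliveira, 2010). For $n\ge2$ iid vectors $V_j$ with $\|V_j\|\le B$,

$$
\mathbb E\Big\|\sum_jV_j\otimes V_j\Big\|_{\rm op}\le C\big(n\|\mathbb EV_1\otimes V_1\|_{\rm op}+B^2\log n\big).
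$$

Applying it to $V_j=Y_j\mathbf 1\{\|Y_j\|\le B\}$ gives $\mathbb EK_\alpha\le\alpha^2N+C(n+B^2\log n)$, where we take $C\ge1$. Choose

$$
\lambda_0=16C(1+B^2\log n/n),\qquad s_*=16N+8x,\qquad\alpha^2=\lambda_0n/s_* .
$$

The first inequality in (11) gives $4K_\alpha\le\lambda_0n$. Thus (12) and (14) hold with $\lambda=100\lambda_0$ and $b=0$.

Now $\mathbb E\psi(\xi)\le a^{1-p}$. Take $a=(n/s_*)^{1/p}$ and repeat the proof of (3). This gives

$$
Q_\delta\lesssim n(s_*/n)^{2-2/p}+\lambda x\lesssim t+n(N/n)^{2-2/p},
$$

which is the stated bound. $\square$

## B DATA-DRIVEN THRESHOLDS

The weight updates in Algorithm 1 depend on neither $\lambda$ nor the scale of the data. Only the stopping rule does. This gives a scale-free version.

1. Given $r,x,b,\lambda$, compute $s_*$ as in the proof of Theorem 5.
2. Run the updates until the removed weight first exceeds $2s_*$, or until the scatter vanishes.
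3. Return the weighted mean.

Let the law have effective rank $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\le r$. By scale equivariance, assume $\|\Sigma\|_{\rm op}=1$. On the event used in Theorem 5, this rule stops no earlier than Algorithm 1. Its weights are therefore no larger, and the second bound in (12) persists. The removed weight is at most $2s_*+1$.

Equation (14) then holds with $4s_*a$ in place of $3s_*a$. Hence (3)–(5) hold in units of the unknown $\|\Sigma\|_{\rm op}$. For data in $\mathbb R^d$, the choice $r=d$ is always valid.
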